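\documentclass[authoryear,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\pto}{\xrightarrow{p}}
\newcommand{\dto}{\xrightarrow{d}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\begin{frontmatter}

\title{A Projection Proof of the Oracle Properties of Local Adaptive
Grouped Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a varying coefficient regression model, a covariate may matter in one
part of the domain and not in another. Brooks, Zhu and Lu proposed local
adaptive grouped regularization (LAGR) to select covariates at a given
location, and stated oracle properties for it. Such properties are usually
proved from the optimality conditions of the penalized problem, together
with a preliminary rate of convergence, an epi-convergence argument, or a
primal-dual construction. The proof given here for linear regression needs
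none of these. It rests on one inequality: projecting any coefficient
vector onto the true local model lowers the penalized criterion.
Generalized linear regression is then reduced to the same inequality. The
condition on the penalty is weaker than the original one. The proof also
supplies a bias term and a hypothesis on the covariates that are missing
from the original statement, and examples show that both are needed.
\end{abstract}

\begin{keyword}
adaptive group Lasso \sep exact penalty \sep local polynomial regression
\sep oracle property \sep varying coefficient model
\end{keyword}

\end{frontmatter}

\section{Introduction}

A varying coefficient regression (VCR) model lets each coefficient change
smoothly with an index such as spatial location \citep{HT}. The
coefficients are commonly estimated by locally linear kernel smoothing
\citep{FG,CFL,Sun}. Covariates can be selected once for the whole domain
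\citep{WX}, or separately at each location \citep{BZL,KBW,TZB}. For the
second task, \citet{BZL}, hereafter BZL, introduced local adaptive grouped
regularization (LAGR). It applies the adaptive group Lasso
\citep{YL,Zou,WL} to groups made of a local coefficient and its gradient.
Their main result is the oracle property: the zero coefficients are
dropped with probability tending to one, and the others have the same
limiting distribution as in the true local model.

Three methods of proof are in general use for such results. The first
establishes a rate of convergence, uses it to obtain exact zeros, and then
expands the estimating equations \citep{FL,WL}. The second finds the limit
of the estimator by epi-convergence \citep{Geyer,KF}, and then obtains
exact zeros from the Karush--Kuhn--Tucker conditions. It is the method of
\citet{Zou} and BZL, and it remains current \citep{Tsagris}. The third
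constructs a candidate solution on the true model, verifies dual
feasibility for the omitted covariates, and rules out other solutions
\citep{Wainwright,ZGB,WH}.

Here these steps are replaced by a comparison of values of the criterion.
Center the criterion at the true coefficients, take any coefficient
vector, and project it onto the true model in the inner product given by
the local Gram matrix. The quadratic term cannot increase, and the penalty
saved on the irrelevant groups outweighs every other change. So the
minimizer lies in the true model, where completing the square locates it.
The argument uses no rate for the penalized estimator, no subgradients, no
auxiliary penalized problem, and no limit theorem for minimizers.

The closest earlier argument is Lemma~1 of \citet{FL}, which compares a
vector with the one obtained by setting its irrelevant coordinates to
zero. That operation can increase the quadratic term, so it works only
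near the truth and a rate must be proved first. Comparison with a nearest
feasible point is the idea behind exact penalization
(\citealp[Proposition~2.4.3]{Clarke}; \citealp{Burke}). Clarke's
proposition requires a Lipschitz objective; measuring distance by the Gram
matrix removes that requirement for the quadratic term. Projections onto
submodels also appear in the analysis of concave penalties \citep{ZZ}. Our
kernel moment calculations are the standard ones \citep{FG,CFL}, and they
are given in full.

Section~\ref{sec:vcr} sets out the model. Section~\ref{sec:lagr} states
the oracle properties and compares the hypotheses with those of BZL.
Section~\ref{sec:examples} gives two examples, Section~\ref{sec:glm}
treats generalized linear regression, and Section~\ref{sec:discussion}
concludes. The appendices contain all proofs.

\section{Varying Coefficient Regression}\label{sec:vcr}

\subsection{Model}

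Let $s_1,\dots,s_n$ be design points in a planar domain, with design
density $f$. At $s_i$ we observe a response $Y_i$ and covariates
$X_i=X(s_i)=(X_{i0},\dots,X_{ip})^T$, where the index $0$ refers to the
intercept. The model is
\[
Y_i=X_i^T\beta(s_i)+\varepsilon_i ,
\]
with independent $\mathcal N(0,\sigma^2)$ errors and $\sigma^2>0$. Fix an
interior point $s$ with $f(s)>0$. The true local coefficients and the
augmented covariates are
\[
\zeta=\big(\beta(s)^T,\partial_1\beta(s)^T,\partial_2\beta(s)^T\big)^T,
\qquad Z_i=c(s_i-s)\otimes X_i,
\]
where $c(t)=(1,t^T)^T$ for $t\in\mathbb R^2$. A subscript $(j)$ extracts
the three coordinates that belong to covariate $j$, so that
$\zeta_{(j)}=(\beta_j(s),\nabla\beta_j(s)^T)^T$.

\subsection{Estimation via Local Least Squares}

For a kernel $K$ and a bandwidth $h$, write
\[
N=nh^2,\qquad t_i=(s_i-s)/h,\qquad k_i=K(\|t_i\|).
\]
The unpenalized estimate $\tilde\zeta$ minimizes
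\[
\mathcal S(\theta)=\tfrac12h^{-2}\sum_{i=1}^nk_i(Y_i-Z_i^T\theta)^2 .
\]

\section{Local Variable Selection with LAGR}\label{sec:lagr}

\subsection{Penalized Criterion}

Given $\lambda_n>0$ and $\gamma>0$, the LAGR estimate $\hat\zeta$
minimizes
\begin{equation}\label{eq:J}
\mathcal J(\theta)=\mathcal S(\theta)+\sum_{j=1}^p\phi_j\|\theta_{(j)}\|,
\qquad \phi_j=\lambda_n\|\tilde\zeta_{(j)}\|^{-\gamma}.
\end{equation}
Its first $p+1$ coordinates form $\hat\beta(s)$.

\subsection{Oracle Property}

Order the covariates so that $\beta_j(s)\ne0$ for $1\le j\le p_0$ and
$\beta_j(s)=0$ for $j>p_0$, where $p_0<p$. The subscript $(a)$ refers to
the covariates $0,\dots,p_0$ and $(b)$ to the rest. For a matrix, $(a)$
and $(ab)$ denote the corresponding diagonal and off-diagonal blocks. Put
\[
a_n=\max_{1\le j\le p_0}\phi_j,\qquad b_n=\min_{j>p_0}\phi_j .
\]
The proofs in BZL take for granted that $\zeta_{(b)}=0$, gradients
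included. We derive this from the conditions below whenever $a_n$ is
defined, that is, when $p_0\ge1$. If $p_0=0$, we set $a_n=0$ and assume
$\zeta_{(b)}=0$.

For $l=0,2$, let $\kappa_l=\int_{\mathbb R^2}x_1^lK(\|x\|)\,dx$ and
$\nu_l=\int_{\mathbb R^2}x_1^lK^2(\|x\|)\,dx$. For a continuous function
$r$ on $\mathbb R^2$, let $I(r)=f(s)\int r(x)K(\|x\|)\,dx$. Write
$\Delta=\partial_1^2+\partial_2^2$, $\Psi(t)=E\{X(t)X(t)^T\}$ and
$\Psi=\Psi(s)$. The conditions are numbered as in BZL.

\begin{itemize}
\item[(C.1)] $K$ is continuous and nonnegative, with bounded support and
$\kappa_0>0$.
\item[(C.2)] The second partial derivatives of $\beta$ exist near $s$ and
are continuous at $s$.
\item[(C.3)] The covariates are independent of the errors, $\Psi(\cdot)$
is continuous at $s$, and $\Psi$ is positive definite.
\item[(C.4)] $E\|X(t)\|^3$ is bounded for $t$ near $s$.
\item[(C.5)] (i) $N^{-1}\sum_ik_ir(t_i)\to I(r)$ for every continuous $r$.
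(ii) The $X_i$ are pairwise independent or, more generally, for every
continuous $r$,
\begin{equation}\label{eq:lln}
N^{-1}\sum_ik_ir(t_i)X_iX_i^T\pto I(r)\Psi .
\end{equation}
\item[(C.6)] $h=O(n^{-1/6})$ and $nh^2\to\infty$.
\item[(C.7)] $n^{-1/2}a_n\pto0$ and $hn^{-1/2}b_n\pto\infty$.
\end{itemize}

Conditions (C.1)--(C.4) ask no more than their counterparts in BZL. That
$s$ is interior and that $nh^2\to\infty$ are implicit there. Condition
(C.7) is weaker than theirs, which requires $h^{-1}n^{-1/2}a_n\pto0$.

Condition (C.5)(i) holds for regular grids, by convergence of Riemann
sums. It is the design condition of BZL at the single point $s$, applied
to the test function $r\{(\cdot-s)/h\}$, with error $o(1)$ in place of
$O(h)$.\footnote{BZL ask for error $O(h)$ for every bounded continuous
test function. By the uniform boundedness principle, such a bound is
uniform over test functions bounded by one, so it implies (C.5)(i). Read
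literally it is too strong, since a discrete measure cannot approach a
density in total variation. We use only (C.5)(i).}
Lemma~\ref{lem:lln} shows that pairwise independence implies
\eqref{eq:lln}. BZL state no restriction on the dependence among the
$X_i$, although they quote limit theorems that \citet{Sun} proved for
independent, identically distributed covariates. Example~2 shows that some
restriction is needed.

\begin{thm}[Asymptotic normality]\label{thm:1}
Assume (C.1)--(C.7), and let
$d=\Delta\beta_{(a)}(s)+\Psi_{(a)}^{-1}\Psi_{(ab)}\Delta\beta_{(b)}(s)$.
Then
\[
\{f(s)nh^2\}^{1/2}\Big\{\hat\beta_{(a)}(s)-\beta_{(a)}(s)
-\frac{\kappa_2h^2}{2\kappa_0}\,d\Big\}
\dto\mathcal N\big(0,\kappa_0^{-2}\nu_0\sigma^2\Psi_{(a)}^{-1}\big).
\]
\end{thm}

\begin{thm}[Selection consistency]\label{thm:2}
Assume (C.1)--(C.7). Then
$\Pr\{\hat\zeta_{(j)}=0\text{ for all }j>p_0\}\to1$.
\end{thm}

If the irrelevant coefficients vanish on a neighborhood of $s$, then
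$d=\Delta\beta_{(a)}(s)$ and these are exactly the conclusions of
Theorems~1 and~2 of BZL. Their centering is also valid whenever
$\Psi_{(ab)}\Delta\beta_{(b)}(s)=0$ or $h=o(n^{-1/6})$. In every other
case Theorem~\ref{thm:1} shows that it must be corrected. The oracle
property itself is unaffected, because the proof shows that the
unpenalized fit on the covariates $(a)$ has the same limit.

\subsection{Tuning Parameter}\label{sec:tuning}

Suppose that $h\asymp n^{-1/6}$, $\lambda_n=n^\alpha$, $p_0\ge1$ and
$\zeta_{(b)}=0$. Equation \eqref{eq:pilot} below does not use (C.7). It
shows that $\tilde\zeta$ is consistent and that, for $j>p_0$,
$\|\tilde\zeta_{(j)}\|$ has exact order $n^{-1/6}$ in probability. Hence
$a_n$ and $b_n$ have exact orders $n^\alpha$ and $n^{\alpha+\gamma/6}$,
and (C.7) holds if and only if
\[
(4-\gamma)/6<\alpha<1/2 .
\]
This range is nonempty precisely when $\gamma>1$, the threshold given by
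BZL. Their calculation uses the order $n^{-1/3}$, which applies to
$\tilde\beta_j(s)$ but not to its estimated gradient. With the order
$n^{-1/6}$, their version of (C.7) requires $(4-\gamma)/6<\alpha<1/3$, and
hence $\gamma>2$.

\section{Examples}\label{sec:examples}

In both examples the design is a regular grid, $p=2$, $\beta_0\equiv0$,
$\beta_1\equiv1$, $h=n^{-1/6}$, $\gamma=3$ and $\lambda_n=n^{1/4}$. By
Section~\ref{sec:tuning}, even the original version of (C.7) holds.

\emph{Example 1 (the bias).} Let the pairs $(X_{i1},X_{i2})$ be
independent and standard bivariate normal with correlation $1/2$, and let
$\beta_2(t)=\|t-s\|^2$. Then $\zeta_{(2)}=0$ and $\Delta\beta_2(s)=4$.
Theorem~\ref{thm:1} gives $n^{1/3}\{\hat\beta_1(s)-1\}$ a normal limit
with mean $\kappa_2/\kappa_0$. Omitting the second term of $d$ would give
mean zero.

\emph{Example 2 (dependent covariates).} Let $\beta_2\equiv0$ and
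$(X_{i1},X_{i2})=(\tau\xi_{i1},\xi_{i2})$, where the $\xi_{ij}$ are
independent standard normal variables and $\tau$ is a single independent
variable, uniform on $\{1,2\}$. Conditions (C.3) and (C.4) hold.
Section~\ref{sec:tuning} and Theorem~\ref{thm:1} apply conditionally on
$\tau$, and the limiting variance for $\hat\beta_1(s)$ is proportional to
$\tau^{-2}$. The unconditional limit is a mixture of two centered normal
laws with different variances, so it is not normal.

\section{Extension to Generalized Linear Regression}\label{sec:glm}

\subsection{Local Quasi-likelihood}

Let $\eta_i=X_i^T\beta(s_i)$. Suppose now that, given $X_i$, the response
has mean $\mu_i=g^{-1}(\eta_i)$ and variance $V(\mu_i)$. The
quasi-likelihood $Q$ satisfies
$\partial Q(\mu,y)/\partial\mu=(y-\mu)/V(\mu)$. The estimates
$\tilde\zeta$ and $\hat\zeta$ are defined as before, with
\[
\mathcal S(\theta)=-h^{-2}\sum_{i=1}^nk_iQ\{g^{-1}(Z_i^T\theta),Y_i\}.
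\]
Put $q_l(\eta,y)=(\partial/\partial\eta)^lQ\{g^{-1}(\eta),y\}$ and
$\rho(\eta)=\{V(\mu)g'(\mu)^2\}^{-1}$, where $\mu=g^{-1}(\eta)$. Since
$q_1(\eta,y)=(y-\mu)/\{V(\mu)g'(\mu)\}$, at $(\eta_i,Y_i)$ we have
\begin{equation}\label{eq:bartlett}
E(q_1\mid X_i)=0,\qquad E(q_1^2\mid X_i)=-E(q_2\mid X_i)=\rho(\eta_i).
\end{equation}

\subsection{Oracle Properties}

Let $\Gamma(t)=E[\rho\{X(t)^T\beta(t)\}X(t)X(t)^T]$ and
$\Gamma=\Gamma(s)$. This matrix is positive definite because $\Psi$ is and
$\rho>0$. Three more conditions are used.

\begin{itemize}
\item[(C.8)] $g''$ and $V'$ are continuous, $g'\ne0$, $V>0$, and
$\Gamma(\cdot)$ is continuous at $s$.
\item[(C.9)] $q_2(\eta,y)<0$ for all real $\eta$ and all possible
responses $y$.
\item[(C.10)] The pairs $(X_i,Y_i)$ are independent. For some $\delta>0$,
the variables
\[
T_i=\|X_i\|^2\Big\{q_1(\eta_i,Y_i)^2+
\sup_{\|\vartheta-\beta(s)\|\le\delta}|q_2(X_i^T\vartheta,Y_i)|\Big\}
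\]
with $\|s_i-s\|\le\delta$ are uniformly integrable.
\end{itemize}

Conditions (C.8) and (C.9) correspond to those of BZL. Condition (C.10) is
not in their list. It takes the place of the independence and the moment
bounds on $q_1$, $q_2$ and $q_3$ that their proofs use. Its integrability
requirement follows from (C.4) for logistic regression. Since $q_1$ and
$q_2$ are affine in $y$, it also holds whenever the covariates and
$EY_i^4$ are bounded near $s$.

\begin{thm}[Asymptotic normality]\label{thm:3}
Assume (C.1)--(C.10), omitting the reference to errors in (C.3), and let
$d=\Delta\beta_{(a)}(s)+\Gamma_{(a)}^{-1}\Gamma_{(ab)}\Delta\beta_{(b)}(s)$.
Then
\[
\{f(s)nh^2\}^{1/2}\Big\{\hat\beta_{(a)}(s)-\beta_{(a)}(s)
-\frac{\kappa_2h^2}{2\kappa_0}\,d\Big\}
\dto\mathcal N\big(0,\kappa_0^{-2}\nu_0\Gamma_{(a)}^{-1}\big).
\]
\end{thm}

\begin{thm}[Selection consistency]\label{thm:4}
Under the conditions of Theorem~\ref{thm:3},
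$\Pr\{\hat\zeta_{(j)}=0\text{ for all }j>p_0\}\to1$.
\end{thm}

The remarks after Theorem~\ref{thm:2} apply here with $\Gamma$ in place of
$\Psi$.

\section{Conclusions and Discussion}\label{sec:discussion}

Both parts of the oracle property of LAGR follow from the deterministic
Lemma~\ref{lem:projection}. Probability is needed only for the local Gram
matrix and the local score, which must be studied even for the unpenalized
estimate. The lemma does not refer to kernels or groups, and it does not
assume that the penalty is convex. It therefore also applies to the
ordinary adaptive Lasso and adaptive group Lasso.

As in BZL, the results concern one location and a fixed number of
covariates. The projection requires a nonsingular Gram matrix, so it does
not replace primal-dual arguments when the coefficients outnumber the
local observations.

\appendix

\section{Proofs of Theorems 1--2}

\begin{lem}\label{lem:projection}
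Let $\mathcal M=\{u:u_{(b)}=0\}$ and
\[
F(u)=\tfrac12u^TGu-W^Tu+P(u),
\]
where $G$ is symmetric with eigenvalues in $[m,M]$ and $m>0$. Suppose
that, for some $A\ge0$ and $B>(M/m)^{1/2}(\|W\|+A)$, the real function $P$
satisfies
\begin{equation}\label{eq:P}
P(u)-P(v)\ge B\|u_{(b)}\|-A\|u-v\|
\qquad\text{for all $u$ and all $v\in\mathcal M$.}
\end{equation}
Then every minimizer $\hat u$ of $F$ satisfies
\[
\hat u_{(b)}=0,\qquad\|\hat u_{(a)}-G_{(a)}^{-1}W_{(a)}\|\le2A/m .
\]
\end{lem}

\begin{proof}
Given $u$, let $v$ be its orthogonal projection onto $\mathcal M$ in the
inner product $x^TGy$. Then $v^TGv\le u^TGu$. In that inner product $v$ is
at least as close to $u$ as $(u_{(a)},0)$ is, so
$m\|u-v\|^2\le M\|u_{(b)}\|^2$. Therefore
\begin{align*}
F(u)-F(v)&\ge B\|u_{(b)}\|-(\|W\|+A)\|u-v\|\\
&\ge\big\{B-(M/m)^{1/2}(\|W\|+A)\big\}\|u_{(b)}\|,
\end{align*}
and so $\hat u_{(b)}=0$. With $\bar u=(G_{(a)}^{-1}W_{(a)},0)$, completing
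the square on $\mathcal M$ gives
\[
0\ge F(\hat u)-F(\bar u)\ge\tfrac m2\|\hat u-\bar u\|^2-A\|\hat u-\bar u\|.
\qedhere
\]
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:1}}

Take $n$ large enough that $h\le1$. Put $\tau_n=(nh^4)^{-1/2}$,
$D=\diag(h,1,1)$ and $U_i=c(t_i)\otimes X_i$, and change variables by
\[
\theta_{(j)}=\zeta_{(j)}+\tau_nDu_{(j)},\qquad j=0,\dots,p .
\]
Let $\tilde u$ and $\hat u$ correspond to $\tilde\zeta$ and $\hat\zeta$.
Since $Z_i^T\theta=Z_i^T\zeta+N^{-1/2}U_i^Tu$, the criterion
$h^2\mathcal J(\theta)$ equals $\frac12u^TG_nu-W_n^Tu+P_n(u)$ plus a
constant, where
\begin{gather*}
G_n=N^{-1}\sum_ik_iU_iU_i^T,\qquad
W_n=N^{-1/2}\sum_ik_iU_i(Y_i-Z_i^T\zeta),\\
P_n(u)=h^2\sum_{j=1}^p\phi_j\|\zeta_{(j)}+\tau_nDu_{(j)}\| .
\end{gather*}

\emph{Step 1: the Gram matrix and the score.} With $e_1=(1,0,0)^T$, we
claim that
\begin{equation}\label{eq:limits}
\begin{gathered}
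G_n\pto G=f(s)\diag(\kappa_0,\kappa_2,\kappa_2)\otimes\Psi,\\
W_n-\tfrac12N^{1/2}h^2f(s)\kappa_2\,e_1\otimes\Psi\Delta\beta(s)
\dto\mathcal N\big(0,\sigma^2f(s)\diag(\nu_0,\nu_2,\nu_2)\otimes\Psi\big).
\end{gathered}
\end{equation}
The first limit follows from \eqref{eq:lln} and radial symmetry. For the
second, let $R(t)$ have coordinates $\frac12t^T\nabla^2\beta_j(s)t$. By
Taylor's theorem, uniformly over the $i$ with $k_i>0$,
\begin{equation}\label{eq:taylor}
X_i^T\beta(s_i)-Z_i^T\zeta=h^2X_i^T\{R(t_i)+o(1)\}.
\end{equation}
Since $N^{1/2}h^2=O(1)$ and $N^{-1}\sum_ik_i\|X_i\|^2=O_p(1)$,
\[
W_n=N^{-1/2}\sum_ik_iU_i\varepsilon_i
+N^{1/2}h^2\,N^{-1}\sum_ik_i\,c(t_i)\otimes X_iX_i^TR(t_i)+o_p(1).
\]
Given the covariates, the first term is exactly normal, with mean zero and
covariance $\sigma^2N^{-1}\sum_ik_i^2U_iU_i^T$. By \eqref{eq:lln} this
tends in probability to the covariance in \eqref{eq:limits}, so the
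characteristic functions converge. By \eqref{eq:lln} again, the second
term is the centering in \eqref{eq:limits} plus $o_p(1)$, because
$\int R(t)K(\|t\|)\,dt=\frac12\kappa_2\Delta\beta(s)$ and odd moments of
the kernel vanish. This proves \eqref{eq:limits}. In particular,
$W_n=O_p(1)$.

\emph{Step 2: the irrelevant gradients vanish.} We have
$\tilde u=G_n^{-1}W_n$, so \eqref{eq:limits} gives
\begin{equation}\label{eq:pilot}
\tilde\beta_j(s)=\beta_j(s)+O_p(h\tau_n),\qquad
\tilde\zeta_{(j)}=\begin{pmatrix}\tilde\beta_j(s)\\
\nabla\beta_j(s)+\tau_n\xi_{nj}\end{pmatrix},
\end{equation}
where $\xi_{nj}$ has a nondegenerate bivariate normal limit. In
particular, all the $\phi_j$ are finite with probability tending to one.

Let $j>p_0\ge1$. By (C.7), $\phi_1/\phi_j\le a_n/b_n\pto0$. Thus
$\|\tilde\zeta_{(j)}\|=o_p(\|\tilde\zeta_{(1)}\|)=o_p(1+\tau_n)$, and
\[
\{\nabla\beta_j(s)+\tau_n\xi_{nj}\}/(1+\tau_n)\pto0 .
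\]
If $\tau_n/(1+\tau_n)$ had a positive limit along a subsequence, the left
side would have a nondegenerate limit along it. Hence $\tau_n\to0$, and
then $\nabla\beta_j(s)=0$. So $\zeta_{(b)}=0$.

\emph{Step 3: projection.} We have $h^2\tau_n=n^{-1/2}$ and
$h\|x\|\le\|Dx\|\le\|x\|$. Since $\zeta_{(b)}=0$, the triangle inequality
gives, for all $u$ and all $v\in\mathcal M$,
\[
P_n(u)-P_n(v)\ge hn^{-1/2}b_n\sum_{j>p_0}\|u_{(j)}\|
-n^{-1/2}a_n\sum_{j=1}^{p_0}\|u_{(j)}-v_{(j)}\| .
\]
So \eqref{eq:P} holds with $A=p_0^{1/2}n^{-1/2}a_n\pto0$ and
$B=hn^{-1/2}b_n\pto\infty$. By Step~1, $W_n=O_p(1)$ and the extreme
eigenvalues of $G_n$ have finite positive limits. With probability tending
to one, therefore, the criterion is strictly convex and coercive, and
Lemma~\ref{lem:projection} applies to its minimizer. It yields
\begin{equation}\label{eq:oracle}
\Pr\{\hat u_{(b)}=0\}\to1,\qquad
\hat u_{(a)}=G_{n(a)}^{-1}W_{n(a)}+o_p(1).
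\end{equation}
Here $G_{n(a)}^{-1}W_{n(a)}$ is the unpenalized fit on the covariates
$(a)$, written in the variable $u$.

The limit $G$ is block diagonal, so the first block of \eqref{eq:oracle}
reads
\[
N^{1/2}\{\hat\beta_{(a)}(s)-\beta_{(a)}(s)\}
=\{f(s)\kappa_0\Psi_{(a)}\}^{-1}W_n^0+o_p(1),
\]
where $W_n^0$ consists of the first $p_0+1$ coordinates of $W_n$. The
theorem follows from \eqref{eq:limits}, since
$\Psi_{(a)}^{-1}\{\Psi\Delta\beta(s)\}_{(a)}=d$. \qed

\subsection*{Proof of Theorem~\ref{thm:2}}

Since $\zeta_{(b)}=0$, this is the first part of \eqref{eq:oracle}. \qed

\section{Proofs of Theorems 3--4}

We use the same change of variables. The criterion $h^2\mathcal J$ becomes
$L_n+P_n$, where
\[
L_n(u)=-\sum_ik_iQ\{g^{-1}(Z_i^T\zeta+N^{-1/2}U_i^Tu),Y_i\}.
\]
We show that each estimate exactly minimizes a criterion of the form in
Lemma~\ref{lem:projection}. Passing from a ball to the whole space by
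convexity is a standard device; see \citet{HP}.

\subsection*{Proof of Theorem~\ref{thm:3}}

Let $\mathcal B_n=\{u:\|u\|\le N^{1/4}\}$. For $u\in\mathcal B_n$ and
$k_i>0$, the predictor $Z_i^T\zeta+N^{-1/2}U_i^Tu$ has the form
$X_i^T\vartheta$ with $\|\vartheta-\beta(s_i)\|\le\epsilon_n$, where
$\epsilon_n=O(h^2+N^{-1/4})$ is nonrandom. Call $w_i$ \emph{admissible} if
$w_i=-q_2(X_i^T\vartheta,Y_i)$ for some $\vartheta$ within $\epsilon_n$ of
$\beta(s_i)$. By Lemma~\ref{lem:weights}, uniformly over admissible
weights,
\begin{equation}\label{eq:wlln}
N^{-1}\sum_ik_ir(t_i)w_iX_iX_i^T\pto I(r)\Gamma .
\end{equation}

\emph{The score.} Put $W_n=-\nabla L_n(0)$. By the mean value theorem,
there are admissible $w_i$ with
\[
W_n=N^{-1/2}\sum_ik_iU_iq_1(\eta_i,Y_i)
+N^{-1/2}\sum_ik_iw_iU_i(\eta_i-Z_i^T\zeta).
\]
By \eqref{eq:bartlett}, the first sum has independent centered terms and
covariance
\[
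N^{-1}\sum_ik_i^2\,c(t_i)c(t_i)^T\otimes\Gamma(s_i)
\to f(s)\diag(\nu_0,\nu_2,\nu_2)\otimes\Gamma .
\]
Its $i$th term has squared norm at most $Ck_iT_i/N$ for a constant $C$.
The $k_i$ are bounded and $\sum_ik_i=O(N)$, so uniform integrability of
the $T_i$ gives Lindeberg's condition. The second sum is evaluated as in
Step~1, using \eqref{eq:taylor} and \eqref{eq:wlln}. Thus $W_n$ satisfies
\eqref{eq:limits} with $\Psi$ replaced by $\Gamma$ and $\sigma^2$ by $1$.

\emph{Reduction to a quadratic.} For $u\in\mathcal B_n$, the mean value
theorem applied to each term gives
\[
\nabla L_n(u)=G_n(u)u-W_n,\qquad G_n(u)=N^{-1}\sum_ik_iw_i(u)U_iU_i^T,
\]
with admissible $w_i(u)$. By \eqref{eq:wlln},
$G_n(u)\pto f(s)\diag(\kappa_0,\kappa_2,\kappa_2)\otimes\Gamma$ uniformly
on $\mathcal B_n$. In particular, with probability tending to one the
$U_i$ with $k_i>0$ span the space, and $L_n$ is strictly convex by (C.9).

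Let $P$ be a finite convex function, let $u^*$ minimize $L_n+P$ on
$\mathcal B_n$, and define
\[
F^*(u)=\tfrac12u^TG_n(u^*)u-W_n^Tu+P(u).
\]
For any differentiable convex $L$, the point $u^*$ minimizes $L+P$ on
$\mathcal B_n$ if and only if
$\nabla L(u^*)^T(u-u^*)+P(u)-P(u^*)\ge0$ on $\mathcal B_n$. The smooth
part of $F^*$ has the same gradient at $u^*$ as $L_n$, so $u^*$ also
minimizes $F^*$ on $\mathcal B_n$. If the unique global minimizer of $F^*$
lies in the interior of $\mathcal B_n$, it must therefore equal $u^*$. By
strict convexity, $u^*$ is then the unique global minimizer of $L_n+P$.

First take $P=0$. The global minimizer of $F^*$ is
$G_n(u^*)^{-1}W_n=O_p(1)$, so it is interior with probability tending to
one. On that event $\tilde u$ exists and equals $G_n(\tilde u)^{-1}W_n$.
Step~2 now applies and gives $\zeta_{(b)}=0$.

Next take $P=P_n$. Step~3 shows that the global minimizer of $F^*$
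satisfies \eqref{eq:oracle} with $G_n=G_n(u^*)$. It is thus $O_p(1)$, and
so equals $\hat u$ with probability tending to one. The last paragraph of
Step~3, with $\Gamma$ in place of $\Psi$, completes the proof. \qed

\subsection*{Proof of Theorem~\ref{thm:4}}

We have just shown that $\zeta_{(b)}=0$ and that $\hat u$ satisfies
\eqref{eq:oracle}. \qed

\section{Lemmas}

These two routine laws of large numbers are included for completeness.
Sums and maxima run over the $i$ with $k_i>0$, and $r$ is continuous.

\begin{lem}\label{lem:lln}
Assume (C.1), (C.5)(i) and (C.6). Let the variables $\xi_i$ be pairwise
independent and uniformly integrable, with $E\xi_i=\psi(s_i)$ for a
function $\psi$ continuous at $s$. Then
$N^{-1}\sum_ik_ir(t_i)\xi_i\pto I(r)\psi(s)$. In particular, pairwise
independent covariates that satisfy (C.3) and (C.4) also satisfy
\eqref{eq:lln}.
\end{lem}

\begin{proof}
The weights $\pi_i=k_ir(t_i)/N$ satisfy $\sum_i\pi_i\to I(r)$,
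$\sum_i|\pi_i|=O(1)$ and $\sum_i\pi_i^2=O(1/N)$. So the mean converges to
$I(r)\psi(s)$. Truncating $\xi_i$ at $N^{1/4}$, and bounding the variance
of the truncated sum, gives
\[
E\Big|\sum_i\pi_i(\xi_i-E\xi_i)\Big|
\le O(N^{-1/4})+O(1)\max_iE\big(|\xi_i|1\{|\xi_i|>N^{1/4}\}\big)\to0 .
\]
For the last assertion, the entries of $X_iX_i^T$ have bounded moments of
order $3/2$ by (C.4), so they are uniformly integrable.
\end{proof}

\begin{lem}\label{lem:weights}
Under the conditions of Theorem~\ref{thm:3}, \eqref{eq:wlln} holds
uniformly over admissible weights, for any sequence $\epsilon_n\to0$.
\end{lem}

\begin{proof}
For $w_i=-q_2(\eta_i,Y_i)$, apply Lemma~\ref{lem:lln}, using
\eqref{eq:bartlett} and (C.10). Any other admissible choice changes the
left side of \eqref{eq:wlln} by at most a constant times
$N^{-1}\sum_ik_i\omega_i$, where
\[
\omega_i=\|X_i\|^2\sup_{\|\vartheta-\beta(s_i)\|\le\epsilon_n}
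|q_2(X_i^T\vartheta,Y_i)-q_2(\eta_i,Y_i)| .
\]
The pairs $(X_i,Y_i)$ are uniformly tight, by (C.4) and because the
conditional mean and variance of $Y_i$ are bounded when $X_i$ is bounded.
Since $q_2$ is continuous, $\omega_i\to0$ uniformly in $i$ when
$(X_i,Y_i)$ is confined to a compact set. Finally, $\omega_i\le2T_i$ for
large $n$. Uniform integrability now gives $\max_iE\omega_i\to0$, and
hence $N^{-1}\sum_ik_i\omega_i\pto0$.
\end{proof}

\end{document}
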